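\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of Multipoint Moment Matching for SMP-RCR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced models of many-port resistor-capacitor (RC) networks are commonly judged by the number of moments that they reproduce. The \textbf{SMP-RCR} method of Yin et al.\ builds such a model by eliminating nodes at a list of frequency points. Its main theorem states that a point listed $q$ times yields $2q$ matched moments, provided that the factorizations in the method are exact and the system matrix is nonsingular at that point. The original proof propagates an error estimate through two matrix continued fractions, starting from the matching theorem for \textbf{SIP}. We prove the same theorem directly from the definition of a moment. After the blocks of the transformed system are regrouped, the original and reduced moments of each order below $2q$ are sums of identical terms. The proof needs no continued fraction, Krylov subspace, error estimate or earlier matching theorem.
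\end{abstract}

\section{Introduction}
\label{sec:intro}

The parasitic \textbf{RC} networks extracted from a chip layout are often too large to simulate as they stand. They are replaced by smaller systems with the same ports. The usual guarantee of accuracy is that the two transfer functions share their first Taylor coefficients, or moments, at chosen frequency points.

One family of reduction methods, represented by \textbf{PRIMA} \cite{PRIMA}, projects the system onto a Krylov subspace. Its guarantee is the projection theorem for Krylov and rational Krylov subspaces \cite{Grimme}. To use that theorem for a method of another kind, one must first show that the retained subspace contains the required Krylov vectors.

A second family relies on elimination. \textbf{SIP} \cite{SIP} matches two moments, and \textbf{TurboMOR} \cite{TurboMOR} matches any even number of moments at zero. \textbf{SMP-RCR}, due to Yin et al.\ \cite{SMP}, accepts an arbitrary list of nonnegative points and matches two moments for each occurrence of a point \cite[Theorem 1]{SMP}. The proof in \cite[Appendix B]{SMP} attaches a transfer function to every tail of a cascade and derives a continued fraction recurrence for each of the two systems. It then takes the \textbf{SIP} result as a base case and tracks the order of the error by induction, using an identity for the difference of two inverses. For the later method \textbf{FlexRC} \cite{FlexRC}, matching is deduced from rational Krylov matching for the internal subsystem and a Schur complement relation.

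Related results are known in approximation theory. Beckermann, Derevyagin and Zhedanov \cite[Corollary 2.12]{BDZ} use biorthogonal rational functions to show that truncations of a scalar tridiagonal pencil give multipoint Pad\'e approximants. For a single expansion point there is a classical counting argument: a diagonal entry of a power of a tridiagonal matrix is a sum over closed walks, and a short walk cannot reach the truncated part. It belongs to Flajolet's path description of continued fractions \cite{Flajolet} and explains the degree of exactness of Gauss quadrature \cite{GM}. A recent block version appears in \cite{Manas}.

We borrow this counting argument. It does not apply to the blocks of \textbf{SMP-RCR} as they are, since a moment contains inverses that in general connect distant blocks. Our contribution is to regroup the blocks, separately for each frequency point, so that these inverses become block diagonal. The theorem then follows by multiplying out one matrix product. The only preparation is the block tridiagonal form of the system. The proof in \cite{SMP} needs this form too, as its cascade, and we verify it in full.

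Section~\ref{sec:pre} fixes the notation and recalls the method. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:impl} relates it to sparsity control and deflation, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclu} concludes. The Appendix verifies the block tridiagonal form.

\section{Preliminaries}
\label{sec:pre}

This section recalls the definitions of \cite{SMP}. None of the results of that paper will be used.

\subsection{RC Systems and Their Moments}

Consider the system
\begin{equation}\label{original}
  C\dot x(t)+Gx(t)=Bu(t),\qquad y(t)=B^\top x(t),\qquad
  B=\begin{bmatrix}B^{(1)}\\0\end{bmatrix},
\end{equation}
where $G,C\in\mathbb{R}^{n\times n}$ are symmetric positive semidefinite and $B^{(1)}\in\mathbb{R}^{p_1\times p}$. Its transfer function is $H(s)=B^\top(G+sC)^{-1}B$. Let $s_0\ge0$ be a point at which $A\equiv G+s_0C$ is nonsingular, and hence positive definite. The moment of order $\ell\ge0$ at $s_0$ is the coefficient of $(s-s_0)^\ell$ in $H(s)$, namely
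\begin{equation}\label{moment}
  M_\ell(s_0)\equiv(-1)^\ell B^\top(A^{-1}C)^\ell A^{-1}B .
\end{equation}
Replacing $(G,C,B)$ by $(T^\top GT,\,T^\top CT,\,T^\top B)$ with $T$ nonsingular changes neither $H$ nor its moments. For a reduced system $(\widehat G,\widehat C,\widehat B)$, we define $\widehat H$, $\widehat A$ and $\widehat M_\ell$ in the same way.

\subsection{SMP-RCR}

Let $S=[s_1,\dots,s_m]$ be a list of nonnegative numbers, in any order and with repetitions allowed. Starting from $G^{(1)}=G$ and $C^{(1)}=C$, the method performs $m$ steps. In step $k$, matrices are split after row and column $p_k$, and the subscripts $p$, $C$, $I$ mark the upper left, lower left and lower right blocks. With $A^{(k)}\equiv G^{(k)}+s_kC^{(k)}$, the step computes
\begin{equation}\label{elimination}
  W_k=\begin{bmatrix}I_{p_k}&0\\-\bigl(A_I^{(k)}\bigr)^{-1}A_C^{(k)}&I\end{bmatrix},\qquad
  \widehat G^{(k)}=W_k^\top G^{(k)}W_k,\qquad
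  \widehat C^{(k)}=W_k^\top C^{(k)}W_k .
\end{equation}
It then chooses a nonsingular matrix $Q^{(k+1)}$, orthogonal in \cite{SMP}, such that
\begin{equation}\label{factor}
  Q^{(k+1)\top}\widehat C_C^{(k)}=\begin{bmatrix}B^{(k+1)}\\0\end{bmatrix},
  \qquad B^{(k+1)}\in\mathbb{R}^{p_{k+1}\times p_k},
\end{equation}
and passes on
\begin{equation*}
  G^{(k+1)}=Q^{(k+1)\top}\widehat G_I^{(k)}Q^{(k+1)},\qquad
  C^{(k+1)}=Q^{(k+1)\top}\widehat C_I^{(k)}Q^{(k+1)} .
\end{equation*}
The last step needs no factorization, so we put $Q^{(m+1)}=I$ and $B^{(m+1)}=\widehat C_C^{(m)}$.

The method is defined whenever the pivots $A_I^{(k)}$ are nonsingular. This is automatic if every $G+s_kC$ is positive definite, because $A_I^{(k)}$ arises from $G+s_kC$ by congruences and passage to principal submatrices.

Write $D_k(s)\equiv\widehat G_p^{(k)}+s\widehat C_p^{(k)}$ for $k\le m$, and $D_{m+1}(s)\equiv G^{(m+1)}+sC^{(m+1)}$. For $r\le m+1$, define
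\begin{equation}\label{pencil}
  K_r(s)\equiv\begin{bmatrix}
    D_1(s)&(s-s_1)B^{(2)\top}&&\\
    (s-s_1)B^{(2)}&D_2(s)&\ddots&\\
    &\ddots&\ddots&(s-s_{r-1})B^{(r)\top}\\
    &&(s-s_{r-1})B^{(r)}&D_r(s)
  \end{bmatrix}.
\end{equation}
The reduced system \cite[eq.~(20)]{SMP} is given by
\begin{equation}\label{reduced}
  \widehat G+s\widehat C=K_m(s),\qquad
  \widehat B=\begin{bmatrix}B^{(1)}\\0\end{bmatrix}.
\end{equation}

\section{Multipoint Moment Matching by Regrouping}
\label{sec:main}

We first express both systems in the same coordinates. We then illustrate the regrouping for two points and prove the theorem for any number of points.

\subsection{Block Tridiagonal Form}

Each step of the method is a change of coordinates. Composing the steps, as is done in the Appendix, gives the following statement.

\begin{lemma}\label{lem:form}
There is a nonsingular matrix $T$, independent of $s$, with $T^\top(G+sC)T=K_{m+1}(s)$ and $T^\top B=B$.
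\end{lemma}

In these coordinates, the reduction simply deletes block $m+1$.

\subsection{The Case of Two Points}

Let $m=2$, so that the input enters block 1 and block 3 is deleted. If $s_1\ne s_2$, then $K_3(s_1)$ splits into the uncoupled groups of blocks $\{1\},\{2,3\}$, and $K_3(s_2)$ splits into $\{1,2\},\{3\}$. If $s_1=s_2$, the groups are $\{1\},\{2\},\{3\}$. In (\ref{moment}), a factor $A^{-1}$ acts within each group, and a factor $C$ reaches at most the neighboring groups. A trip from the input to the group of block 3 and back therefore takes two factors $C$ for distinct points and four for a repeated point. These are the numbers of matched moments.

\subsection{Analysis for Any Number of Points}

\begin{theorem}[Yin et al.\ \cite{SMP}]\label{thm:main}
Let $s_0$ occur $q\ge1$ times in $S$, and let $G+s_0C$ be nonsingular, as definition (\ref{moment}) requires. Then $\widehat G+s_0\widehat C$ is nonsingular, and systems (\ref{original}) and (\ref{reduced}) satisfy
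\begin{equation*}
  \widehat M_\ell(s_0)=M_\ell(s_0),\qquad \ell=0,1,\dots,2q-1 .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:form}, we may assume that $G+sC=K_{m+1}(s)$. Then $\widehat A$ is a principal submatrix of the positive definite matrix $A=G+s_0C$, so it is nonsingular.

Cut the list of blocks $1,\dots,m+1$ between $k$ and $k+1$ whenever $s_k=s_0$, and number the resulting groups $0,1,\dots,q$ from left to right. With respect to this coarser partition:
\begin{itemize}
  \item $A=\diag(A_0,\dots,A_q)$, since the coupling across a cut carries the factor $s_0-s_k=0$;
  \item $C=(C_{ij})$ is still block tridiagonal;
  \item $B$ is zero apart from its part $B_0$ in group $0$.
\end{itemize}
Multiplying out (\ref{moment}) therefore gives
\begin{equation}\label{walks}
  M_\ell(s_0)=(-1)^\ell\sum
  B_0^\top A_{i_0}^{-1}C_{i_0i_1}A_{i_1}^{-1}\cdots C_{i_{\ell-1}i_\ell}A_{i_\ell}^{-1}B_0 ,
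\end{equation}
where the sum runs over all sequences of groups with $i_0=i_\ell=0$ and $|i_j-i_{j-1}|\le1$.

Deleting block $m+1$ shortens or removes group $q$ and changes nothing else. Hence $\widehat M_\ell(s_0)$ has the same expansion, except for terms whose sequence contains $q$. If $\ell<2q$, there are no such terms, because $i_j\le\min(j,\ell-j)<q$ for every $j$.
\end{IEEEproof}

\section{Implementation Variants}
\label{sec:impl}

The proof places no condition on the sizes or ranks of the blocks. This section records what that means for the two implementation techniques of \cite{SMP}.

\subsection{Sparsity Control}

Here the first step eliminates nodes one at a time and stops with $p_1\ge p$ nodes left, so $B^{(1)}$ acquires zero rows. The accumulated transformation has the form $\left[\begin{smallmatrix}I&0\\X&L\end{smallmatrix}\right]$ with $L$ unit lower triangular. It removes the coupling at $s_1$, that is, $L^\top(A_C^{(1)}+A_I^{(1)}X)=0$. It thus equals $W_1\diag(I,L)$. The factor $L$ can be absorbed into $Q^{(2)}$, and Theorem~\ref{thm:main} applies.

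\subsection{Deflation}

If $\widehat C_C^{(k)}$ is rank deficient, one may take $p_{k+1}$ equal to its rank in (\ref{factor}), and the theorem again applies. Discarding rows that are small but nonzero makes (\ref{factor}) inexact. Like the proof in \cite{SMP}, ours assumes (\ref{factor}) exactly and makes no claim about that approximation.

\section{A Worked Example}
\label{sec:example}

This example has a point repeated at nonadjacent positions, and it shows that the number $2q$ cannot be increased in general. Take $S=[0,1,0]$, $B=(1,0,0,0)^\top$ and
\begin{equation*}
  G+sC=\begin{bmatrix}d&s&0&0\\s&d&s-1&0\\0&s-1&d&s\\0&0&s&d\end{bmatrix},
  \qquad d=2+2s .
\end{equation*}
Both $G$ and $C$ are positive definite. With $p_k=1$ and $Q^{(k+1)}=I$, every $W_k$ is the identity, and the method returns the leading $3\times3$ submatrix. Cramer's rule gives
\begin{equation*}
  H(s)-\widehat H(s)=\frac{s^4(s-1)^2}{\Delta_3\Delta_4},\qquad
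  \Delta_3=d\bigl(d^2-s^2-(s-1)^2\bigr),\qquad
  \Delta_4=d\Delta_3-s^2(d^2-s^2).
\end{equation*}
As Table~\ref{tab:example} shows, the first unmatched moment has order exactly $2q$ at both points.

\begin{table}[h]
\centering
\caption{Groups and Leading Errors in the Example}
\label{tab:example}
\begin{tabular}{cccc}
\hline
$s_0$&$q$&Groups&Leading term of $H-\widehat H$\\
\hline
$0$&$2$&$\{1\},\{2,3\},\{4\}$&$s^4/72$\\
$1$&$1$&$\{1,2\},\{3,4\}$&$(s-1)^2/13500$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclu}

We have derived the moment matching theorem of \textbf{SMP-RCR}, under its original assumptions, by block multiplication. Each occurrence of a frequency point places one cut between the ports and the discarded block. A term of a moment can depend on that block only if it crosses every cut twice, and each crossing uses one factor of the capacitance matrix. This accounts for the two matched moments per occurrence.

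\appendix[Proof of the Block Tridiagonal Form]

We prove Lemma~\ref{lem:form}. Put $T_k\equiv W_k\diag(I_{p_k},Q^{(k+1)})$, which is nonsingular. By (\ref{elimination}), the lower left block of $W_k^\top A^{(k)}W_k$ is $A_C^{(k)}-A_I^{(k)}\bigl(A_I^{(k)}\bigr)^{-1}A_C^{(k)}=0$. Since $G^{(k)}+sC^{(k)}=A^{(k)}+(s-s_k)C^{(k)}$, equation (\ref{factor}) and symmetry give
\begin{equation}\label{step}
  T_k^\top\bigl(G^{(k)}+sC^{(k)}\bigr)T_k=
  \begin{bmatrix}
    D_k(s)&(s-s_k)\begin{bmatrix}B^{(k+1)\top}&0\end{bmatrix}\\[1ex]
    (s-s_k)\begin{bmatrix}B^{(k+1)}\\0\end{bmatrix}&G^{(k+1)}+sC^{(k+1)}
  \end{bmatrix}.
\end{equation}
The first block row of $T_k$ is $[\,I_{p_k}\ \ 0\,]$, so
\begin{equation}\label{fixed}
  T_k^\top\begin{bmatrix}B^{(k)}\\0\end{bmatrix}=\begin{bmatrix}B^{(k)}\\0\end{bmatrix}.
\end{equation}
Now apply to $G+sC$ the congruences by $T_1,\diag(I,T_2),\dots,\diag(I,T_m)$ in turn, and let $T$ be the product of these matrices. The $k$th congruence splits the trailing block $G^{(k)}+sC^{(k)}$ as in (\ref{step}). For $k\ge2$, that block is coupled only to block $k-1$, through $(s-s_{k-1})\left[\begin{smallmatrix}B^{(k)}\\0\end{smallmatrix}\right]$, and (\ref{fixed}) shows that this coupling is unchanged. After $m$ congruences the pencil is therefore $K_{m+1}(s)$. Finally, $T_1^\top B=B$ by (\ref{fixed}), and the later transformations act only on zero rows of $B$. Hence $T^\top B=B$.\hfill$\blacksquare$

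\end{document}
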